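# Approximating Nonconvex Piecewise Linear Knapsack Problems to Within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the minimization knapsack problem with $N$ items whose costs are nondecreasing, integer valued and piecewise linear, with $L$ segments in all. Kameshwaran and Narahari gave an approximation scheme with running time $O(L^3/\epsilon)$. Its error is $\epsilon$ times the cost of the *whole* solution. We reduce the error to $\epsilon$ times a change in the cost of a *single* item: we compute a feasible allocation $x$ such that every feasible allocation $z$ satisfies
$$\sum_j Q_j(x_j)\le \sum_j Q_j(z_j)+\epsilon\max_j|Q_j(x_j)-Q_j(z_j)|.$$
A deterministic algorithm does this in time $\tilde O(N^{3/2}L/\epsilon)$, and a Monte Carlo algorithm does it in time $\tilde O(L+N\min\{L/\epsilon,\,1/\epsilon^2\})$. Here $\tilde O$ hides polylogarithmic factors, including factors in the magnitude of the data. The second bound matches the best bounds known to us for the usual guarantee, whose error can be larger by a factor of order $N$. Its exponent 2 can be replaced by that of any $(\max,+)$-convolution algorithm with polynomial dependence on the bit length. The main tool is a way of thinning many dynamic programming tables at once so that their errors do not add up.

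**Keywords**

Piecewise linear knapsack problems, multiple choice knapsack problems, convex envelopes, dynamic programming, additive approximation, fully polynomial time approximation schemes.

**Acronyms**

| | |
|---|---|
| DP | Dynamic Programming |
| FPTAS | Fully Polynomial Time Approximation Scheme |
| LP | Linear Programming |
| MKP | Multiple Choice Knapsack Problem |
| PLKP | Piecewise Linear Knapsack Problem |

## 1 Introduction

Knapsack problems admit two classical kinds of approximation. Rounding the LP relaxation is fast and loses at most the cost of one item. An FPTAS loses at most an $\epsilon$ fraction of the optimal cost. When a solution consists of $N$ items of comparable cost, an FPTAS promises more than LP rounding only once $\epsilon$ is below about $1/N$. This paper obtains an error that is an $\epsilon$ fraction of one item, in the running time of an FPTAS with parameter $\epsilon$.

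### 1.1 Approximation Schemes for Nonlinear Knapsack Problems

Approximation schemes for separable nonconvex costs were given in [16] for plant allocation and in [15] for procurement. Kameshwaran and Narahari [13, Theorem 3] gave an $O(L^3/\epsilon)$ time FPTAS for the PLKP.

If every segment is a single point, the PLKP is the MKP with $N$ classes and $L$ alternatives. The best bounds known to us for this special case are $O(NL/\epsilon)$, stated for the maximization form [17, 3], and $\tilde O(L+N/\epsilon^2)$ [5, Theorem 13]. The latter uses Chan's method of merging tables by convolution [7]. The 0-1 knapsack problem has schemes with running time $\tilde O(N+1/\epsilon^2)$ [8, 19], and improvements in the exponent of convolution carry over to it [9]. All these schemes measure the error against the total cost.

Errors on the scale of one item appear in the duality gap estimates of Aubin and Ekeland [2]. Exact algorithms for the MKP with small integers in each class were developed recently by Pawlewicz [20] and Vaughn [22]. Rounding the costs and calling an exact algorithm does not give our result, because the rounding errors of the $N$ items add up.

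### 1.2 Contributions and Outline

Section 2 defines the problem, with nondecreasing integer valued costs. It also defines the *spread* $\sigma$, the largest range of the cost of one item. Section 3 recalls the LP relaxation. The contributions are the following.

- Section 4 gives a DP over a sequence of items with additive error $\delta\sigma$. It takes time $\tilde O(N^{3/2}L/\delta)$ deterministically, and $\tilde O(NL/\delta)$ as a Monte Carlo algorithm.
- Section 5 gives a Monte Carlo DP over a random tree with the same error, in time $\tilde O(L+N/\delta^2)$, or faster if convolution is faster. Its key step, Proposition 5, shows that thinning any number of tables causes only logarithmically more error than thinning one.
- Section 6 derives the guarantee stated in the abstract from either DP (Theorem 3).

Table 1 compares the running times needed for error $\delta\sigma$ when the optimal cost is of order $N\sigma$. For constant $\delta$, ours is near linear in the input size.

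| Source | Problem | Time for error $\delta\sigma$ |
|---|---|---|
| [13] | PLKP | $O(NL^3/\delta)$ |
| [17, 3] | MKP | $O(N^2L/\delta)$ |
| [5] | MKP | $\tilde O(L+N^3/\delta^2)$ |
| [8, 19] | 0-1 knapsack | $\tilde O(N^2/\delta^2)$ |
| This paper (Monte Carlo) | PLKP | $\tilde O(L+N\min\{L/\delta,1/\delta^2\})$ |

*Table 1: The earlier schemes are run with $\epsilon=\delta/N$. All rows use the quadratic convolution algorithm where one is needed.*

The improvement is in the error attained in a given time. If one item carries a constant share of the optimal cost and only the usual guarantee is wanted, our bounds do not beat the best of those above.

Several ingredients come from earlier work.

- Random orders and groupings have been used to shorten DP tables in exact knapsack algorithms [4, 11].
- Thinning without accumulation of error is known for subset sum, where a solution has only one coordinate [14, 6]. Proposition 5 is an analogue with two coordinates, one of which must be respected exactly.
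- Proposition 3 uses the quadratic convergence of tangent approximations to convex functions (see [21]).
- Section 6 is a finite form of the proof of Ekeland's variational principle [10]. Related guarantees, which compare the output with each competitor only where the two differ, are studied as certified algorithms [18].

## 2 The Nonconvex Piecewise Linear Knapsack Problem

Item $j\in\{1,\dots,N\}$ has a set $\mathcal D_j$ of admissible nonnegative integer quantities. It is a union of $l_j$ disjoint integer intervals, called *segments*, which may be single points. The cost $Q_j:\mathcal D_j\to\mathbb Z_{\ge0}$ is nondecreasing, and linear on each segment. This includes the model of [13] with integer data, where $\mathcal D_j=\{0\}\cup[\underline a_j,\overline a_j]$.

An *allocation* is a vector $x$ with $x_j\in\mathcal D_j$. It is *feasible* if $\sum_jx_j\ge B$, and its cost is $Q(x)=\sum_jQ_j(x_j)$. The PLKP asks for a feasible allocation of minimum cost $\mathrm{OPT}$. We write
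$$L=\sum_jl_j,\qquad \overline B=\sum_j\max\mathcal D_j,\qquad \sigma=\max_j\,(\max Q_j-\min Q_j),$$
and assume $1\le B\le\overline B$. Let $U\ge 2$ bound all quantities and costs of items. By adding items with $\mathcal D_j=\{0\}$, we assume that $N\ge2$ is a power of two.

A Monte Carlo algorithm receives a failure probability $\varphi\in(0,1)$. It always returns a feasible allocation within its time bound, and it meets its error bound with probability at least $1-\varphi$. Accuracy parameters are reciprocals of positive integers. The notation $\tilde O$ hides factors polylogarithmic in $L$, $U$, $1/\varphi$ and the reciprocal accuracy.

Throughout, $\rho\in[1,2]$ is a constant with the following property.

> **(C)** The $(\max,+)$-convolution of two sequences of $n$ integers with $b$ bits each can be computed deterministically in time $n^\rho(b+\log n)^{O(1)}$.

Property (C) holds trivially for $\rho=2$. Maximizing indices are obtained by appending the index to each entry as low order bits.

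### 2.1 Motivation for an Itemwise Guarantee

For allocations $x$ and $z$ put
$$d(x,z)=\max_j|Q_j(x_j)-Q_j(z_j)|.$$
This function is integer valued and satisfies the triangle inequality.

**Definition 1** *A feasible allocation $x$ is* itemwise $\epsilon$-optimal *if $Q(x)\le Q(z)+\epsilon\,d(x,z)$ for every feasible $z$.*

In a procurement auction, this says that no rearrangement of the contracts, however many suppliers it involves, saves more than an $\epsilon$ fraction of the largest change in one supplier's cost.

One might ask instead for an error proportional to the gap between $\mathrm{OPT}$ and the LP bound. That is $\mathcal{NP}$-hard. For $\mathcal D_j=\{0,a_j\}$ and $Q_j(q)=q$ the LP bound is $B$, and such an algorithm would decide subset sum.

### 2.2 Two Standard Facts

**Proposition 1** *In some optimal allocation, all items but at most one are at end points of segments.*

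*Proof:* Suppose two items are interior to segments. Transfer quantity from the one with the larger slope to the other until one of them reaches an end point. The total quantity is unchanged and the cost does not increase. Repeat. ■

We also use Hoeffding's inequality for sampling without replacement [12]. If $n$ values are sampled from a population contained in $[-\sigma,\sigma]$, their sum differs from its mean by more than $\sigma\sqrt{2n\Gamma}$ with probability at most $2e^{-\Gamma}$. We fix
$$\Gamma=\lceil\ln(4N(1+\log_2N)/\varphi)\rceil\ge2 .$$

## 3 LP Relaxation and Convex Envelopes

The LP relaxation is solved through convex envelopes, as in [13, Section 4]. We use it only to obtain a reference allocation and a price.

**Proposition 2** *In time $\tilde O(L)$ one can find a feasible allocation $g$ and a rational $\lambda\ge0$ such that each $g_j$ minimizes $Q_j(q)-\lambda q$ over $\mathcal D_j$, and $\lambda(\sum_jg_j-B)\le\sigma$.*

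*Proof:* Start with the smallest admissible quantities. If they are feasible, take $\lambda=0$. Otherwise traverse the edges of the convex envelopes of all the $Q_j$ in order of nondecreasing slope, until the demand is met. Let $\lambda$ be the last slope.

All edges of slope below $\lambda$ have been traversed, and none of slope above $\lambda$. This gives the first property. The excess quantity is at most the length of the last edge, and the cost rises by at most $\sigma$ along that edge. This gives the second. ■

If $\lambda=0$ then $g$ is optimal, so assume $\lambda>0$. An assignment $p$ of admissible quantities $p_j$ to a subset of the items is called a *point*. Its coordinates are
$$c(p)=\sum_j\big(Q_j(p_j)-Q_j(g_j)\big),\qquad v(p)=\lambda\sum_j(p_j-g_j),$$
where the sums run over that subset. Points on disjoint subsets can be joined, and their coordinates add. The following facts are immediate.

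- **(F1)** Every point has $c(p)\ge v(p)$, and $v(p)$ is an integer multiple of $\lambda$.
- **(F2)** A point on one item has $|c(p)|\le\sigma$.
- **(F3)** A feasible allocation has $c\ge v\ge-\sigma$. An optimal one also has $c\le0$.

## 4 An Additive Scheme based on Sequential Dynamic Programming

Let $0<\delta\le1$, and put $\gamma=\delta\sigma/(2\lceil\log_2(2\overline B+2)\rceil)$. For a point $p$ of total quantity $q(p)$ and an integer $b\in[0,\overline B]$, define
$$\Phi(p,b)=2^{-c(p)/\gamma}\,(q(p)-b+1).$$
This is positive exactly when $q(p)\ge b$. It is linear in $b$, so the best value in a list of points is a convex function of $b$. Convexity allows the list to be thinned with an error of second order.

**Proposition 3** *Let $W\ge\sigma$, and let $P$ be a list of points with $|c|\le 2W$. In time $\tilde O(|P|+\sqrt N\,W/\gamma)$ one can find a sublist $P'$ of size $\tilde O(\sqrt N\,W/\gamma)$ such that*
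$$\max_{p\in P'}\Phi(p,b)\ge\Big(1-\frac1{2N}\Big)\max_{p\in P}\Phi(p,b)$$
*for every integer $b\in[0,\overline B]$ for which the right side is positive.*

*Proof:* See Appendix.

**Algorithm 1** `Seq_DP`*: Additive approximation for a given order of the items and a window $W\ge\sigma$.*

1. Let $F_0$ contain only the empty point. For $t=1,\dots,N$, extend each point of $F_{t-1}$ by each segment end point of item $t$. Discard the points with $|c|>2W$, and thin the rest by Proposition 3 to obtain $F_t$.
2. In the reverse order, construct lists $G_{N+1},\dots,G_1$ in the same way.
3. For each item $i$ and each of its segments, find the cheapest feasible allocation formed from a point of $F_{i-1}$, a point of $G_{i+1}$ and a quantity in that segment.
4. Return the cheapest of these allocations and $g$.

**Theorem 1** *A feasible allocation of cost at most $\mathrm{OPT}+\delta\sigma$ can be found deterministically in time $\tilde O(N^{3/2}L/\delta)$, and by a Monte Carlo algorithm in time $\tilde O(NL/\delta)$.*

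*Proof:* Fix an optimal $z$ as in Proposition 1, in which every item other than $i$ is at an end point. Suppose that every prefix and every suffix of $z$ has $|c|\le W$. Let $b_t$ and $c_t$ be the quantity and the $c$-coordinate of the prefix of length $t$.

Consider a point $p$ on the first $t$ items with $\Phi(p,b_t)\ge\frac12\,2^{-c_t/\gamma}$. Then $q(p)\ge b_t$ and
$$c(p)\le c_t+\gamma\log_2(2\overline B+2)\le c_t+\delta\sigma/2 .\tag{1}$$
The point $p$ can replace the prefix in $z$, so optimality of $z$ gives $c(p)\ge c_t$. Hence $|c(p)|\le2W$.

We claim that for each $t<i$, some $p\in F_t$ has
$$\Phi(p,b_t)\ge\Big(1-\frac1{2N}\Big)^t2^{-c_t/\gamma}.$$
This holds for $t=0$. Extending $p$ by the next quantity of $z$ multiplies $\Phi$ and $2^{-c_t/\gamma}$ by the same factor. Since $(1-\frac1{2N})^N\ge\frac12$, the previous paragraph shows that the extension is not discarded. Proposition 3 completes the induction.

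By (1), $F_{i-1}$ contains a point that supplies at least as much as the prefix of $z$ and costs at most $\delta\sigma/2$ more. The same holds for $G_{i+1}$ and the suffix. Step 3 therefore finds an allocation of cost at most $\mathrm{OPT}+\delta\sigma$.

To implement Step 3 for a segment $[a,a']$ of slope $\beta$, sort $G_{i+1}$ by quantity. For $p\in F_{i-1}$ put $r=B-q(p)$. There are two cases for $p'\in G_{i+1}$.

- If $q(p')\ge r-a$, item $i$ takes quantity $a$, and we minimize $c(p')$.
- If $r-a'\le q(p')<r-a$, item $i$ takes quantity $r-q(p')$, and we minimize $c(p')-\beta q(p')$.

Both are range minimum queries. So each segment costs time near linear in the sizes of the lists, and the total time is $\tilde O(L\sqrt N\,W/(\delta\sigma))$.

By (F2), the choice $W=N\sigma$ is valid for every order. For a uniformly random order, take $W=\sigma+\sigma\sqrt{2N\Gamma}$. By (F3), the mean of $c$ over a prefix or suffix of $z$ is at most $\sigma$ in absolute value. Hoeffding's inequality shows that this $W$ is valid with probability at least $1-4Ne^{-\Gamma}\ge1-\varphi$. ■

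## 5 An Additive Scheme based on Dynamic Programming over a Tree

We now merge the items in a binary tree. One level of the tree has up to $N$ tables. If each were rounded separately, each would need precision about $\delta\sigma/N$. We use a precision close to $\delta\sigma$ instead. To make this possible, a table keeps good points for several exchange rates between cost and quantity, and the finer the rate, the wider the window in which a point is sought.

### 5.1 Nets

Let $\eta$ be the largest number of the form $\sigma/2^a$, with $a\ge0$ an integer, such that $H=\log_2(N\sigma/\eta)$ satisfies
$$(1+\log_2N)(10H+14)\,\eta\le\delta\sigma .\tag{2}$$
Then $\sigma/\eta=\tilde O(1/\delta)$. For $0\le k\le H$ put
$$R_k=2^k\eta,\qquad \Delta_k=\min\{R_k,\sigma\}.$$

Let $\mathcal S_0$ consist of the powers of two from the largest one below $\lambda/\eta$ to the smallest one above $\lambda\overline B/\eta$. The closed intervals between consecutive members have *depth* 0. The two halves of an interval of depth $k$ have depth $k+1$. An interval of depth $k<H$ is *active* if $R_k\le2\sigma$, or if it meets $[1-\sigma/R_k,\,1+\sigma/R_k]$. Let $\mathcal S_{k+1}$ be the set of midpoints of the active intervals of depth $k$.

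If $R_k\le2\sigma$, there are $\tilde O(2^k)$ intervals of depth $k$. If $R_k>2\sigma$, the active ones meet $(\frac12,\frac32)$ and so have length at least $2^{-k-1}$. Their number is then at most $4\sigma/\eta+2$. Hence
$$|\mathcal S_k|=\tilde O(\Delta_k/\eta)\qquad(0\le k\le H).\tag{3}$$

**Definition 2** *Let $A$ be a set of points on the same items. A subset $T\subseteq A$ is a* net *of $A$ if, for every $p\in A$, every $k\le H$ and every $s\in\mathcal S_k$, some $p'\in T$ satisfies*
$$|c(p')-c(p)|\le\Delta_k\qquad\text{and}\qquad v(p')-v(p)\ge s\,\big(c(p')-c(p)\big).$$

For sets $P_1,P_2$ of points on disjoint sets of items, let $P_1+P_2$ be the set of all joins of a point of $P_1$ with a point of $P_2$.

**Proposition 4** *Let $W\ge\sigma$, and suppose all points of $P_1$ and $P_2$ have $|c|\le W$. A net of $P_1+P_2$ of size $\tilde O(W/\eta)$ can be computed in time $\tilde O(|P_1|+|P_2|+(W/\eta)^\rho)$.*

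*Proof:* Fix $k$. Place each point in the cell with index $\lfloor2c/\Delta_k\rfloor$, and compute the convex hull of each cell of $P_1$ and of $P_2$ in the $(c,v)$ plane.

For $s\in\mathcal S_k$, binary search on these hulls gives the maximum of $v-sc$ in each cell. This yields two arrays of length $O(W/\Delta_k)$, in which empty cells receive a sufficiently negative value. After clearing denominators, the entries are integers of magnitude polynomial in $L$, $U$ and $1/\delta$. Compute the $(\max,+)$-convolution of the arrays. For each index attained by a pair of nonempty cells, put a maximizing pair into $T$, stored as two pointers.

Two pairs with the same sum of cell indices differ in $c$ by less than $\Delta_k$. So $T$ is a net. By (3), its size is $\sum_k|\mathcal S_k|\cdot O(W/\Delta_k)=\tilde O(W/\eta)$. The convolutions take time
$$\sum_k|\mathcal S_k|\cdot\tilde O\big((W/\Delta_k)^\rho\big)=\tilde O\big((W/\eta)^\rho\big),$$
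because $\Delta_k\ge\eta$ and $\rho\ge1$. ■

In the next proposition, the bound on the total error does not grow with the number $m$ of tables.

**Proposition 5** *Let $A_1,\dots,A_m$, with $m\le N$, be sets of points on pairwise disjoint sets of items, and let $T_i$ be a net of $A_i$. Let $p_i\in A_i$ satisfy $\sum_i(c(p_i)-v(p_i))\le2\sigma$. Then there are points $p_i'\in T_i$ such that $|c(p_i')-c(p_i)|\le\sigma$ for all $i$, and*
$$\sum_iv(p_i')\ge\sum_iv(p_i),\qquad \sum_ic(p_i')\le\sum_ic(p_i)+(10H+14)\,\eta .$$

*Proof:* See Appendix.

The proof searches for an exchange rate by bisection. At each depth it sets aside some tables whose points can be moved in both directions. They are used afterwards to cancel the imbalance left by the next depth, whose windows may be twice as wide. The range of rates is then half as long, so each depth loses only $O(\eta)$.

### 5.2 The Algorithm

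Put $W_h=10\sigma\sqrt{\Gamma2^h}$.

**Algorithm 2** `Tree_DP`*: Additive approximation using nets.*

1. Create a node of level 0 for each item. Its list contains all end points of the item's segments. For each integer $k$ with $|k|\le\sigma/\eta$, the list also contains the largest admissible quantity with $c\le k\eta$, if there is one.
2. For $h=1,\dots,\log_2N$:

   2.1. Shuffle the nodes of level $h-1$ uniformly at random. Pair consecutive nodes to form the nodes of level $h$.

   2.2. For each pair, with lists $P_1$ and $P_2$, compute a net of $P_1+P_2$. The list of the new node consists of the points of this net with $|c|\le W_h$.
3. Return the cheapest allocation among $g$ and the feasible points in the list of the root.

**Theorem 2** *Algorithm 2 runs in time $\tilde O(L+N/\delta^\rho)$. With probability at least $1-\varphi$, it returns an allocation of cost at most $\mathrm{OPT}+\delta\sigma$.*

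*Proof:* The lists of level 0 have total size $\tilde O(L+N/\delta)$. They are found by binary search, since the costs are nondecreasing. There are $N/2^h$ nodes of level $h$, and $W_h/\eta=\tilde O(2^{h/2}/\delta)$. By Proposition 4 and $\rho\le2$, each level takes time $\tilde O(L+N/\delta^\rho)$.

For correctness, we track one point at each node. At level 0, take an optimal allocation from Proposition 1. Replace its exceptional quantity, if there is one, by a listed quantity that is at least as large and costs at most $\eta$ more.

Suppose the tracked points of level $h-1$ lie in their lists and form a feasible allocation of cost at most
$$\mathrm{OPT}+\eta+(h-1)(10H+14)\eta.$$
By (2) and (F3), this allocation has $c\le\sigma$ and $v\ge-\sigma$, so $c-v\le2\sigma$. Join its points according to the pairs of Step 2.1, and apply Proposition 5, making any choices by a fixed rule. The resulting points are the tracked points of level $h$. They form a feasible allocation whose cost is larger by at most $(10H+14)\eta$.

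If no tracked point is ever removed in Step 2.2, then (2) gives the claimed error at the root. It remains to bound the probability of a removal.

For a node $u$ of level 0, let $\xi_u$ be the $c$-coordinate of its tracked point. For a node $u$ of a higher level, let $\xi_u$ be the change in $c$ made by Proposition 5. If a tracked point was removed at an earlier level, set $\xi_u=0$. These numbers have the following properties.

- Each satisfies $|\xi_u|\le\sigma$.
- Their sum over one level is at most $2\sigma$ in absolute value, since every tracked allocation has $c\in[-\sigma,\sigma]$.
- The numbers of level $t$ are determined by the first $t$ shuffles.
- Until a removal occurs, the $c$-coordinate of the point tracked at a node is the sum of $\xi_u$ over its subtree.

Fix a position in level $h$ and a level $t\le h$. Given the first $t$ shuffles, the level $t$ descendants of the node in this position are a uniformly random subset of size $2^{h-t}$. (For $t=h$ there is one term, of absolute value at most $\sigma$.) By Hoeffding's inequality, except with probability $2e^{-\Gamma}$, the sum of their $\xi_u$ has absolute value at most
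$$2\sigma+\sigma\sqrt{2\Gamma\,2^{h-t}}\le2\sigma\sqrt{2\Gamma\,2^{h-t}}.$$
There are at most $2N(1+\log_2N)$ such events, so all the bounds hold with probability at least $1-\varphi$. In that case, by induction on $h$, each point tracked at level $h$ satisfies
$$|c|\le\frac{2\sqrt2}{1-2^{-1/2}}\,\sigma\sqrt{\Gamma2^h}<W_h,$$
and none is removed. ■

## 6 A Fully Polynomial Time Scheme with Itemwise Error

The spread may be much larger than the distance between two competing allocations. We therefore apply the additive schemes in shrinking neighborhoods of a current solution.

For a feasible $y$ and a radius $r$, let $\mathrm{PLKP}(y,r)$ be the instance in which item $j$ is restricted to quantities $q$ with $|Q_j(q)-Q_j(y_j)|\le r$. Since $Q_j$ is nondecreasing, this intersects $\mathcal D_j$ with an interval. The restricted instance contains $y$, has at most $L$ segments, and has spread at most $2r$.

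Put
$$K=\lceil\log_2(2NU/\epsilon)\rceil,\qquad e_t=NU/2^t,\qquad\kappa_t=\frac{\epsilon t}{2K}.$$

**Algorithm 3** `Itemwise_FPTAS`*: An itemwise $\epsilon$-optimal allocation.*

1. Let $y$ give every item its largest quantity.
2. For $t=1,\dots,K$:

   2.1. For $i=1,\dots,4K$, put $r_i=i\,e_{t-1}/(2\epsilon)$. Solve $\mathrm{PLKP}(y,r_i)$ by Theorem 1 or Theorem 2 with $\delta=\epsilon/(4i)$, obtaining $y^i$.

   2.2. Replace $y$ by an allocation $y^i$ that minimizes $Q(y^i)+\kappa_t\,d(y,y^i)$.
3. Return $y$.

**Theorem 3** *Consider a PLKP with nondecreasing integer valued costs, and let $0<\epsilon\le1$. An itemwise $\epsilon$-optimal allocation can be computed*

1. *deterministically in time $\tilde O(N^{3/2}L/\epsilon)$;*
2. *by a Monte Carlo algorithm in time $\tilde O\big(L+N\min\{L/\epsilon,\,1/\epsilon^\rho\}\big)$, for $\rho=2$ and for any other $\rho$ with property (C).*

*Proof:* There are $4K^2$ calls, each with $\delta\ge\epsilon/(16K)$. In the randomized case, give each call failure probability $\varphi/(4K^2)$ and use the faster of the two schemes. This gives the running times.

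Assume that all calls succeed. Each then has additive error at most $2r_i\cdot\epsilon/(4i)=e_{t-1}/4$. We show that after round $t$,
$$Q(y)\le Q(z)+\kappa_t\,d(y,z)+e_t\qquad\text{for every feasible }z.\tag{4}$$
For $t=0$ this holds because $Q(y)\le NU$.

Let $y$ be the allocation at the start of round $t$, and let $z^*$ be a feasible allocation minimizing $Q(z)+\kappa_td(y,z)$. Comparing $z^*$ with $y$, and using (4) for round $t-1$, gives
$$Q(z^*)+\kappa_td(y,z^*)\le Q(y)\le Q(z^*)+\kappa_{t-1}d(y,z^*)+e_{t-1}.$$
Hence $d(y,z^*)\le2Ke_{t-1}/\epsilon=r_{4K}$.

Let $i\ge1$ be the least index with $d(y,z^*)\le r_i$. Then
$$Q(y^i)\le Q(z^*)+e_{t-1}/4,\qquad d(y,y^i)\le r_i\le d(y,z^*)+e_{t-1}/(2\epsilon).$$
Since $\kappa_t\le\epsilon/2$, the allocation $y'$ chosen in Step 2.2 satisfies
$$Q(y')+\kappa_td(y,y')\le Q(z)+\kappa_td(y,z)+e_t\qquad\text{for every feasible }z.$$
The inequality $d(y,z)\le d(y,y')+d(y',z)$ now gives (4) for $y'$.

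At the end, $\kappa_K=\epsilon/2$ and $e_K\le\epsilon/2$. If $d(y,z)\ge1$, then (4) yields $Q(y)\le Q(z)+\epsilon\,d(y,z)$. Otherwise $d(y,z)=0$, and $Q(y)=Q(z)$. ■

The usual guarantee is a special case. Let $x$ be itemwise $(\epsilon/2)$-optimal and let $z$ be optimal. Costs are nonnegative, so $d(x,z)\le Q(x)$, and therefore $Q(x)\le(1+\epsilon)\mathrm{OPT}$. As $N\le L$, part 1 thus also improves the running time of [13] by a factor of $\sqrt L$ or more, up to the logarithmic factors.

The error can also be bounded in terms of an optimal allocation alone.

**Corollary 1** *Let $z$ be any optimal allocation. Within the time bounds of Theorem 3, and with the same use of randomness, one can find a feasible allocation of cost at most $\mathrm{OPT}+\epsilon\max_jQ_j(z_j)$.*

*Proof:* For each cap $C\in\{0,1,2,4,\dots\}$ up to $2U$, restrict the items to quantities of cost at most $C$. If the restricted instance is feasible, apply Theorem 1 or Theorem 2 with $\delta=\epsilon/2$. Return the cheapest result. The smallest cap that admits $z$ is at most $2\max_jQ_j(z_j)$, and it bounds the spread of its instance. ■

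Truly subquadratic convolution algorithms have recently been found for polynomially bounded integer entries [1, 23]. If $L$ and $U$ are polynomially bounded in $1/\epsilon$, any such algorithm with exponent $\rho>1$ can be used in part 2 in place of (C). Arrays of length at least $\epsilon^{-(\rho-1)}$ then have polynomially bounded entries. Shorter arrays are convolved directly. This takes time $\tilde O(N/\epsilon^\rho)$, because all the arrays together have length $\tilde O(N/\epsilon)$.

## 7 Conclusions

The error of an approximation scheme for the PLKP need not grow with the number of items in the solution. Up to logarithmic factors and the use of randomness, the best running times known to us for error $\epsilon\cdot\mathrm{OPT}$ suffice for an error of $\epsilon$ times the largest change in the cost of one item.

Three questions remain open. We do not know whether the factor $N$ in the bound $\tilde O(L+N/\epsilon^\rho)$ is necessary. Nor do we know whether that bound can be attained deterministically. Finally, our operation counts contain powers of $\log U$, whereas the count in [13] does not, and it would be of interest to remove them.

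## Appendix

### Proof of Proposition 3

*Proof:* Assume $P$ is nonempty. For each $p\in P$ compute a binary floating point number $s_p$, with $O(\log N)$ significant bits, such that
$$\Big(1-\frac1{4N}\Big)2^{-c(p)/\gamma}\le s_p\le2^{-c(p)/\gamma}.$$
Consider the lines $\ell_p(b)=s_p(q(p)-b+1)$ on the integers $0\le b\le\max_pq(p)$. Let $M(b)$ be their maximum, let $p(b)$ attain it, and write $s(b)=s_{p(b)}$. The function $M$ is positive and decreasing, and $s$ is nonincreasing.

Put $\theta=1/\lceil2\sqrt N\rceil$. Divide the range of $b$ into blocks from left to right. A block that starts at $b_0$ continues as long as
$$s(b_0)\le(1+\theta)s(b)\qquad\text{and}\qquad M(b_0)\le(1+\theta)M(b).$$
For each block, keep only the point $p(b_0)$. For $b$ in the block, the inequality $\ell_{p(b)}(b_0)\le M(b_0)$ gives
$$M(b)-\ell_{p(b_0)}(b)\le\big(s(b_0)-s(b)\big)(b-b_0)\le\theta\,s(b)(b-b_0)\le\theta\big(M(b_0)-M(b)\big)\le\theta^2M(b).$$
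Since $\theta^2\le1/(4N)$, the kept points retain at least the fraction $(1-\frac1{4N})^2\ge1-\frac1{2N}$ of the maximum of $\Phi$.

From the start of one block to the start of the next, $s$ or $M$ decreases by a factor of at least $1+\theta$. The logarithms of $s$ and $M$ vary over ranges of length $O(W/\gamma+\log\overline B)$. So the number of blocks is $\tilde O(\sqrt N\,W/\gamma)$.

The upper envelope is computed by sorting the lines by slope and scanning them with a stack. Crossings of two lines, and the ends of blocks, are located by binary search over the integers $b$. Each comparison involves two products of a floating point number with a small rational, and takes polylogarithmic time. ■

### Proof of Proposition 5

*Proof:* A *move* of index $i$ is a point $p'\in T_i$ whose *shift* $\xi=c(p')-c(p_i)$ satisfies $|\xi|\le\sigma$. Its *gain* is $\zeta=v(p')-v(p_i)$. It is an *$s$-move* if $\zeta\ge s\xi$. By Definition 2, for every $s\in\mathcal S_k$, each index has an $s$-move with $|\xi|\le\Delta_k\le R_k$.

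By (F1) applied to $p'$, a move has $\zeta-\xi\le c(p_i)-v(p_i)$, and the right side is nonnegative. So any choice of moves for any subset of the indices satisfies
$$\sum(\zeta-\xi)\le2\sigma .\tag{5}$$

Put $E=(10H+12)\eta$. By (2), $E\le\sigma$. We must choose one move for each index, with total gain at least 0 and total shift at most $E+2\eta$.

**The initial interval.** For each $s\in\mathcal S_0$, choose $s$-moves with $|\xi|\le\eta$ for all indices, and let $X(s)$ be their total shift.

For the smallest $s$, every gain is at least $-s\eta>-\lambda$. By (F1), every gain is then nonnegative. If $X(s)\le E$ for this $s$, we are done.

For the largest $s$, the total gain is at most $\lambda\overline B<s\eta$, so $X(s)<\eta\le E$. We may therefore assume that some interval $[a_0,2a_0]$ of depth 0 has $X(a_0)>E\ge X(2a_0)$.

**Claim.** *Let $0\le k\le H$, let $[a,b]\subseteq[a_0,2a_0]$ be an interval of depth $k$, let $I$ be a set of indices, and let $|\tau-E|\le5R_k$. Suppose each $i\in I$ has an $a$-move with shift $\xi_i^+$ and a $b$-move with shift $\xi_i^-$, both at most $R_k$ in absolute value, and that*
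$$\sum_{i\in I}\xi_i^-\le\tau\le\sum_{i\in I}\xi_i^+ .\tag{6}$$
*Then there are $\nu\in[a,b]$ and one move for each $i\in I$, with total shift $X$ and total gain $Y$, such that*
$$|X-\tau|\le2R_k,\qquad Y\ge\nu X-10(H-k+1)\,a_0\eta .$$

The claim implies the proposition. Apply it with $k=0$, $\tau=E$ and all indices. Then $E-2\eta\le X\le E+2\eta$, and $\nu\ge a_0$ gives
$$Y\ge a_0(E-2\eta)-10(H+1)a_0\eta=0.$$

We prove the claim by downward induction on $k$. Write $R=R_k$, and note that $(b-a)R=a_0\eta$. Call the two given moves of an index its *upper* move (the $a$-move) and its *lower* move (the $b$-move).

**Step 1: centering the moves.** Go through the indices one at a time.

- If $\xi_i^+\le0$, the upper move is also a $b$-move. Make it the lower move as well.
- Otherwise, if $\xi_i^-\ge0$, the lower move is also an $a$-move. Make it the upper move as well.

Each replacement changes one sum in (6) by at most $2R$. If a replacement makes the lower sum exceed $\tau$, the current lower moves prove the claim with $\nu=b$. If it makes the upper sum fall below $\tau$, the current upper moves prove it with $\nu=a$.

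So assume that (6) still holds at the end. Now each index either has the same move twice, or has $\xi_i^-<0<\xi_i^+$. Put $f_i=\xi_i^+-\xi_i^-\in[0,2R]$. For every $\nu\in[a,b]$, both moves of index $i$ satisfy
$$\zeta\ge\nu\xi-(b-a)f_i .\tag{7}$$
In the first case this is because the move is both an $a$-move and a $b$-move. In the second it is because $|\xi|\le f_i$.

**Step 2: one of the sums is close to $\tau$.** Suppose $\sum_I\xi_i^+\le\tau+8R$. Start with all the upper moves. Switch indices to their lower moves one at a time, stopping as soon as the total shift $X$ is at most $\tau+R$. By (6) this happens eventually, and then $|X-\tau|\le R$.

The switched indices have $\sum f_i\le9R$. Apply (7) to them with $\nu=a$, and use that the others have $a$-moves. This gives $Y\ge aX-9a_0\eta$, as required.

The case $\sum_I\xi_i^-\ge\tau-8R$ is symmetric, with $\nu=b$.

If $k=H$, then $\sum_I\xi_i^+-\tau\le\sum_If_i\le2N\sigma=2R$, so this step applies. This is the base of the induction.

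**Step 3: both sums are far from $\tau$.** Now $k<H$ and
$$\sum_I\xi_i^+>\tau+8R,\qquad\sum_I\xi_i^-<\tau-8R .\tag{8}$$

We first check that $[a,b]$ is active. This holds by definition if $R\le2\sigma$. Otherwise $0\le E\le R/2$, so $|\tau|\le6R$. By (8), $\sum_I\xi_i^+>2R$ and $\sum_I\xi_i^-<-2R$. Applying (5) to the upper moves and to the lower moves gives
$$(a-1)\sum_I\xi_i^+\le2\sigma,\qquad(b-1)\sum_I\xi_i^-\le2\sigma .$$
Hence $a\le1+\sigma/R$ and $b\ge1-\sigma/R$. So the interval is active, and its midpoint $s$ belongs to $\mathcal S_{k+1}$.

By (8), $\sum_If_i>16R$. Choose an inclusionwise minimal $J\subseteq I$ with $F:=\sum_Jf_i\ge8R$. Then $F\le10R$, and every $i\in J$ has $\xi_i^-<0<\xi_i^+$. Put
$$\mu=\frac12\sum_J(\xi_i^++\xi_i^-),\qquad\tau'=\tau-\mu,\qquad I'=I\setminus J .$$
Since $|\mu|\le F/2\le5R$, we have $|\tau'-E|\le10R=5R_{k+1}$. Moreover, by (8),
$$\sum_{I'}\xi_i^+-\tau'=\sum_I\xi_i^+-\tau-\frac F2>0,\qquad
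\tau'-\sum_{I'}\xi_i^-=\tau-\sum_I\xi_i^--\frac F2>0 .$$

Choose $s$-moves for the indices of $I'$, with shifts at most $R_{k+1}$ in absolute value. If their total shift is at least $\tau'$, use them as the upper moves for the interval $[s,b]$. Otherwise use them as the lower moves for $[a,s]$. In either case the hypotheses of the claim hold at depth $k+1$ for $I'$ and $\tau'$. We obtain $\nu\in[a,b]$ and moves for $I'$ with totals $X'$ and $Y'$ such that
$$|X'-\tau'|\le4R,\qquad Y'\ge\nu X'-10(H-k)a_0\eta .$$

It remains to choose the moves for $J$. Switching its indices one at a time from lower to upper moves takes their total shift from $\mu-F/2$ to $\mu+F/2$, in steps of at most $2R$. The desired total $\tau-X'=\mu+(\tau'-X')$ lies in this range, because $F/2\ge4R$. So some choice for $J$ makes the total shift $X$ over all of $I$ satisfy $|X-\tau|\le R$.

By (7), the total gain of these moves for $J$ is at least $\nu$ times their total shift, minus $(b-a)F\le10a_0\eta$. Adding this to the bound for $I'$ proves the claim. ■
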